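\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\ }
\def\done{\hfill$\Box$\medskip}
\def\step#1{\medskip\noindent{\bf Step #1:}\ }
\def\E{\mathbb{E}}
\def\bt{\boldsymbol{\theta}}
\def\ba{{\bf a}}
\def\C{\mathcal{C}}
\def\ep{\varepsilon}

\begin{document}

\title{\bf Hierarchical Dirichlet Process and the Order of Its Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical Dirichlet process carries one concentration parameter per level. Permuting these parameters leaves the first three moments of the random measure unchanged. We ask what it does change. For two levels, placing the smaller parameter on top makes the random measure larger in the $4$-convex order. It also gives stochastically fewer clusters, for any number of groups and all sample sizes, and a strictly smaller large deviation rate function. The first two comparisons involve no limit. For any number of levels we identify the pairs of arrangements that can be compared whatever the values of the parameters. In all three problems the answer is the middle order on permutations, which lies between the weak order and the Bruhat order.

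\medskip\noindent{\bf Key words:} hierarchical Dirichlet process, rearrangement inequality, stochastic order, coagulation, relative entropy, middle order.

\medskip\noindent{\bf MSC2020-Mathematics Subject Classifications:} Primary: 60G57; Secondary: 60E15, 60F10.
\end{abstract}

\section{Introduction}

Ferguson's {\it Dirichlet process} \cite{Fer73} replaces a distribution $\nu_0$ by a discrete random measure with mean $\nu_0$. The size of the perturbation is governed by a concentration parameter. A small value gives a large variance and a sample with few clusters.

The {\it hierarchical Dirichlet process} (HDP) of \cite{TJBB06} applies this perturbation twice, with concentration $\alpha$ at level one (the top) and $\beta$ at level two. Feng \cite{Feng22} studied the resulting measure $\Xi_{\alpha,\beta,\nu_0}$ for large parameters. His law of large numbers rests on a variance formula that can be written as
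\[
\mathrm{Var}\Big[\int f\,d\Xi_{\alpha,\beta,\nu_0}\Big]=\frac{\alpha+\beta+1}{(\alpha+1)(\beta+1)}\,\mathrm{Var}_{\nu_0}[f].
\]
For $\nu_0$ of full support and $(\alpha,\beta)\sim\gamma(a,b)$, his large deviation principle has speed $\gamma$ and rate function
\[
J_{a,b}(\mu)=\inf_\nu\{aH(\nu_0|\nu)+bH(\nu|\mu)\},
\]
where $H$ is the relative entropy. He bounds this by $\min\{a,b\}H(\nu_0|\mu)$, and relates the smaller rate heuristically to the slower growth of the number of clusters.

The variance and the bound are symmetric in the two levels, but the formula for $J_{a,b}$ has no visible symmetry. This suggests a question: what happens when the same concentration parameters are assigned to the levels in a different order? We show that the effect has a definite sign. Let $\alpha<\beta$ and $a<b$. Then $\E\,\varphi(\int f\,d\Xi_{\alpha,\beta,\nu_0})\ge\E\,\varphi(\int f\,d\Xi_{\beta,\alpha,\nu_0})$ whenever $\varphi^{(4)}\ge0$. The number of clusters is stochastically smaller under $(\alpha,\beta)$ than under $(\beta,\alpha)$. Finally, $J_{a,b}<J_{b,a}$ wherever these are positive and finite. With more levels, each comparison defines a partial order on the arrangements, and the three orders coincide. This gives one precise form to the link between rate functions and clusters proposed in \cite{Feng22}.

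The distribution and the growth of the number of clusters were obtained in \cite{CLOP19} and \cite{BCR20}, with finer limit theorems in \cite{FFP25}. Moments and fluctuations of the homozygosity are in \cite{FP24}. The closest known comparison comes from the fact that the number of clusters among $n$ observations is asymptotic to $\alpha\log\log n$. It ranks the two arrangements only as $n\to\infty$. We know of no earlier rearrangement inequality for finite samples, for the random measure, or for the rate function.

Our proof uses Pitman's coagulation identity \cite{Pit99} to break each level into resampling events of the kind that drive $\Lambda$-Fleming--Viot processes \cite{BLG03}. The main observation is that the commutator of two such events has a sign on a cone of functions which the events preserve.

Section 2 introduces the models, the two orders and the coagulation identity. Section 3 contains the comparisons of random measures, numbers of clusters and rate functions.

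\section{Preliminaries}

Let $E=[0,1]$, and let $M_1(E)$ be the set of Borel probabilities on $E$ with the weak topology. We write $B(E)$ and $C(E)$ for the bounded measurable and the continuous functions, $\langle\mu,f\rangle=\int f\,d\mu$, $[n]=\{1,\dots,n\}$, and $(x)_n=x(x+1)\cdots(x+n-1)$. The commutator of two operators is $[A,B]=AB-BA$.

For $0\le d<1$ and $t>0$, the Pitman--Yor process with parameters $(d,t)$ and base $\nu$ is
\[
\sum_{i\ge1}U_i\prod_{j<i}(1-U_j)\,\delta_{X_i},
\]
where $U_i\sim\mathrm{Beta}(1-d,t+id)$ and $X_i\sim\nu$ are all independent. The case $d=0$ is the Dirichlet process with concentration $t$.

Given $\bt=(\theta_1,\dots,\theta_L)\in(0,\infty)^L$, let $\Xi^0=\nu_0$. Conditionally on the previous terms, let $\Xi^k$ be a Dirichlet process with concentration $\theta_k$ and base $\Xi^{k-1}$. The HDP with $L$ levels is $\Xi_{\bt,\nu_0}=\Xi^L$.

Grouped data are described by a {\it design}. This is a finite rooted tree with the root at level $1$ and all leaves at level $L$, together with a positive sample size at each leaf. A vertex at level $k$ carries a Dirichlet process with concentration $\theta_k$ whose base is the measure at its parent. The root has a diffuse base $\nu_0$. At each leaf we take an i.i.d.\ sample of the given size. All draws are conditionally independent. Let $K_{\bt}$ be the number of distinct values in the pooled sample.

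\medskip
Let $\Theta$ be the set of vectors with $0<\theta_1\le\dots\le\theta_L$. For a permutation $\sigma$ of $[L]$ put $\bt^\sigma=(\theta_{\sigma(1)},\dots,\theta_{\sigma(L)})$. Let $e_i(\sigma)$ be the number of entries smaller than $i$ that stand to the right of $i$ in the word $\sigma(1)\cdots\sigma(L)$. The {\it middle order} of Bouvel, Ferrari and Tenner \cite{BFT25} is
\[
\sigma\preceq\tau\quad\Longleftrightarrow\quad e_i(\sigma)\le e_i(\tau)\ \mbox{ for all } i.
\]
The increasing word is its least element and the decreasing word its greatest.

The numbers $e_i(\sigma)\in\{0,\dots,i-1\}$ determine $\sigma$. If $e_i(\sigma)<i-1$, exchange $i$ with the nearest smaller entry on its left. This raises $e_i$ by one and changes no other $e_k$. Hence, if $\sigma\preceq\tau$ and $\bt\in\Theta$, one passes from $\bt^\sigma$ to $\bt^\tau$ by finitely many exchanges
\begin{equation}\label{move}
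(\dots,\alpha,\eta_1,\dots,\eta_l,\beta,\dots)\longrightarrow(\dots,\beta,\eta_1,\dots,\eta_l,\alpha,\dots),
\end{equation}
where $l\ge0$, $\alpha\le\beta$, and every $\eta_j\ge\beta$.

\medskip
A continuous function on an interval is {\it $4$-convex} if its fourth differences are nonnegative. For a smooth function this means that the fourth derivative is nonnegative. These functions generate the $4$-convex order on real random variables \cite{DLS98}.

Let $\C$ be the cone of bounded measurable functions $F$ on $M_1(E)$, continuous in total variation, for which
\begin{equation}\label{seg}
z\longmapsto F\big((1-w)\mu+z\delta_x+(w-z)\delta_y\big),\qquad 0\le z\le w,
\end{equation}
is $4$-convex for all $\mu\in M_1(E)$, $x,y\in E$ and $0<w\le1$. This is a fourth order version of the axial convexity used for Bernstein polynomials on a simplex \cite{Sau91}. The cone contains $\varphi(\langle\mu,f\rangle)$ for every $f\in B(E)$ and every $4$-convex $\varphi$.

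\medskip
A {\it polynomial} of degree at most $n$ is a function $F(\mu)=\int\Phi\,d\mu^{\otimes n}$ with $\Phi\in B(E^n)$. For a partition $\pi$ of $[n]$, let $F_\pi$ be the polynomial obtained by identifying the variables of $\Phi$ within each block. The $F_\pi$ span a finite dimensional space $V_F$ that contains $F$.

For $0<t\le s\le\infty$ with $t$ finite, let $M_{s,t}F(\nu)$ be the expectation of $F$ under the Pitman--Yor process with parameters $(t/s,t)$ and base $\nu$. Here $M_{t,t}$ is the identity $I$. With $T_\theta=M_{\infty,\theta}$ we have
\[
\E F(\Xi_{\bt,\nu_0})=T_{\theta_1}\cdots T_{\theta_L}F(\nu_0).
\]

We use two known results. The first is the Ewens--Pitman sampling formula \cite[Chapter 3]{Pit06}. It gives
\begin{equation}\label{eppf}
M_{s,t}F=\sum_\pi p_{t/s,t}(\pi)F_\pi,\qquad
p_{d,t}(\pi)=\frac{\prod_{i=1}^{k-1}(t+id)\prod_{j=1}^k(1-d)_{n_j-1}}{(t+1)_{n-1}},
\end{equation}
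where $n_1,\dots,n_k$ are the block sizes of $\pi$. The laws $p_{d,t}$ are consistent under restriction from $[n+1]$ to $[n]$. By (\ref{eppf}), $M_{s,t}$ maps $V_F$ into itself. On this space $M_{s,t}\to T_t$ as $s\to\infty$, and $T_\theta\to I$ as $\theta\to\infty$.

The second is the coagulation identity (\cite[Theorem 12]{Pit99}, \cite[Theorem 5.23]{Pit06}). Let $0<d<1$ and $0\le d'<1$. If the blocks of a $p_{d,t}$ partition are merged according to an independent $p_{d',t/d}$ partition, the result has law $p_{dd',t}$. In our notation,
\begin{equation}\label{flow}
M_{r,s}M_{s,t}=M_{r,t}\quad(t\le s\le r),\qquad\mbox{and so}\qquad T_\alpha=T_\beta M_{\beta,\alpha}\quad(\alpha\le\beta).
\end{equation}

\medskip
Finally, the relative entropy $H(\nu|\mu)$ equals $\langle\nu,\log(d\nu/d\mu)\rangle$ if $\nu\ll\mu$, and is infinite otherwise. It satisfies \cite{DZ98}
\begin{equation}\label{dv}
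H(\nu|\mu)=\sup_f\{\langle\nu,f\rangle-\log\langle\mu,e^f\rangle\},
\end{equation}
with $f$ ranging over either $B(E)$ or $C(E)$. It is jointly convex and lower semicontinuous, and strictly convex in $\nu$ where finite.

\section{Comparison Results}

We begin with an inequality for the operators $M_{s,t}$, from which the three comparisons will be derived.

\subsection{Random Measures}

\begin{theorem}\label{comm}
Let $F$ be a polynomial in $\C$. Then every $M_{s,t}F$ belongs to $\C$. If $0<t\le s\le q\le r\le\infty$ and $q<\infty$, then
\[
M_{s,t}M_{r,q}F\ge M_{r,q}M_{s,t}F\quad\mbox{on } M_1(E).
\]
\end{theorem}

\proof All operators below act on $V_F$, in which $\C\cap V_F$ is a closed convex cone. For $0<u<1$ define
\[
R_uF(\mu)=\int_EF\big((1-u)\mu+u\delta_x\big)\,\mu(dx).
\]

\step{1} {\it The generator.} For $S\subset[n]$ with $|S|\ge2$, write $F_S$ for $F_\pi$ when $S$ is the only block of $\pi$ that is not a singleton. Expanding the product measure gives
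\[
R_uF-F=\sum_{|S|\ge2}u^{|S|}(1-u)^{n-|S|}(F_S-F).
\]
The same formula applies to each $F_\pi$, so $R_u-I=O(u^2)$ on $V_F$. We may therefore define
\begin{equation}\label{gen}
G_\theta=\frac1\theta\int_0^1(R_u-I)(1-u)^\theta\,\frac{du}{u^2}.
\end{equation}

Take $d=\theta/(\theta+h)$ and $t=\theta$ in (\ref{eppf}). A partition with two or more non-singleton blocks has probability $O(h^2)$. A partition with exactly one, of size $j$, has probability
\[
\frac h\theta\,\frac{(j-2)!\,(\theta+1)_{n-j}}{(\theta+1)_{n-1}}+O(h^2)
=\frac h\theta\int_0^1u^{j-2}(1-u)^{n-j+\theta}du+O(h^2).
\]
Thus $M_{\theta+h,\theta}=I+hG_\theta+O(h^2)$, locally uniformly in $\theta$. By (\ref{flow}), for finite $s$,
\begin{equation}\label{kolm}
\partial_sM_{s,t}=G_sM_{s,t},\qquad\partial_tM_{s,t}=-M_{s,t}G_t.
\end{equation}

\step{2} {\it The cone is preserved.} Let $\mu_z$ be the measure in (\ref{seg}). Let $g$ be the function (\ref{seg}) with $w$ replaced by $(1-u)w+u$, and put $z'=(1-u)z$. Then
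\[
R_uF(\mu_z)=(1-w)\int F\big((1-u)\mu_z+u\delta_{x'}\big)\mu(dx')+z\,g(z'+u)+(w-z)\,g(z').
\]
The integrand is $4$-convex in $z$. The fourth derivative of the last two terms together is
\[
(1-u)^4\big[zg^{(4)}(z'+u)+(w-z)g^{(4)}(z')\big]+4(1-u)^3\big[g'''(z'+u)-g'''(z')\big]\ge0.
\]
Hence $R_u$ preserves $\C\cap V_F$.

If the integral in (\ref{gen}) is restricted to $u>\ep$, we get an operator $A-cI$, where $A$ preserves the cone. So does $e^{h(A-cI)}=e^{-hc}\sum_kh^kA^k/k!$ for $h\ge0$. Letting $\ep\to0$ shows that $e^{hG_\theta}$ preserves the cone. Since $M_{\theta+h,\theta}=e^{hG_\theta}+O(h^2)$, each $M_{s,t}$ with $s<\infty$ is a limit of products of such exponentials. The case $s=\infty$ follows by continuity. This proves the first assertion.

\step{3} {\it Two resampling events.} We claim that
\begin{equation}\label{two}
[R_u,R_v]F\ge0\qquad\mbox{for } u\ge v.
\end{equation}
Fix $\mu$, put $w=u+v-uv$, and now let
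\[
g(z)=\iint F\big((1-w)\mu+z\delta_x+(w-z)\delta_y\big)\,\mu(dx)\mu(dy).
\]
This is a polynomial in $z$ with $g(z)=g(w-z)$ and $g^{(4)}\ge0$ on $[0,w]$.

In $R_uR_vF(\mu)$ the event of size $u$ occurs first. With probability $u$ the second event picks the atom just added, and otherwise it picks an independent point from $\mu$. Therefore
\[
R_uR_vF(\mu)=u\,g(0)+(1-u)\,g(v).
\]
Since $g(0)=g(w)$, the integral formula for a second divided difference gives
\[
\phi(z):=\frac{g(z)-g(0)}{z(w-z)}=-\int_0^1\!\!\int_0^{1-\lambda}g''(\lambda w+\lambda'z)\,d\lambda'\,d\lambda .
\]
As $g''$ is convex, $\phi$ is concave. It is also symmetric about $w/2$, so it is a nondecreasing function of $z(w-z)$. For $u\ge v$ we have
\[
v(w-v)=uv(1-v)\ge uv(1-u)=u(w-u).
\]
It follows that
\[
[R_u,R_v]F(\mu)=uv(1-u)(1-v)\big(\phi(v)-\phi(u)\big)\ge0 .
\]

\step{4} {\it Integration.} By (\ref{gen}) and the antisymmetry of the commutator,
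\[
[G_\theta,G_\eta]=\frac1{\theta\eta}\iint_{u>v}[R_u,R_v]\,\big\{(1-u)^\theta(1-v)^\eta-(1-v)^\theta(1-u)^\eta\big\}\frac{du\,dv}{u^2v^2}.
\]
The integral converges because $[R_u,R_v]=[R_u-I,R_v-I]=O(u^2v^2)$. For $\theta\le\eta$ the expression in braces is nonnegative. By (\ref{two}), $[G_\theta,G_\eta]$ then maps $\C\cap V_F$ to nonnegative functions.

For a linear operator $B$ on $V_F$, differentiating $M_{s,\theta}BM_{\theta,t}$ by means of (\ref{kolm}) yields
\[
[B,M_{s,t}]=\int_t^sM_{s,\theta}[B,G_\theta]M_{\theta,t}\,d\theta .
\]
Using this twice we obtain, for $r<\infty$,
\[
[M_{s,t},M_{r,q}]F=\int_t^s\!\!\int_q^rM_{s,\theta}M_{r,\eta}\,[G_\theta,G_\eta]\,M_{\eta,q}M_{\theta,t}F\,d\eta\,d\theta .
\]
Here $\theta\le\eta$, the function $M_{\eta,q}M_{\theta,t}F$ lies in $\C$, and $M_{s,\theta}M_{r,\eta}$ is a Markov operator. The integrand is thus nonnegative. Letting $r\to\infty$ gives the remaining case.
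\done

\begin{theorem}\label{main}
Let $\sigma$ and $\tau$ be permutations of $[L]$.

{\rm(i)} If $\sigma\preceq\tau$, then for all $\bt\in\Theta$, $\nu_0\in M_1(E)$ and $F\in\C$,
\begin{equation}\label{ineq}
\E F(\Xi_{\bt^\sigma,\nu_0})\ge\E F(\Xi_{\bt^\tau,\nu_0}).
\end{equation}

{\rm(ii)} Otherwise there is $\bt\in\Theta$ such that (\ref{ineq}) fails for $F(\mu)=\langle\mu,f\rangle^4$ whenever $f\in B(E)$ is not $\nu_0$-almost surely constant.
\end{theorem}

\proof (i) It suffices to treat one exchange (\ref{move}). Let $F$ first be a polynomial in $\C$, and put $M=M_{\beta,\alpha}$. By Theorem \ref{comm}, $MT_\eta\ge T_\eta M$ on such polynomials for all $\eta\ge\beta$. Our operators preserve both the cone and pointwise inequalities. We can therefore move $M$ to the right one factor at a time:
\begin{align*}
T_\alpha T_{\eta_1}\cdots T_{\eta_l}T_\beta F&=T_\beta MT_{\eta_1}\cdots T_{\eta_l}T_\beta F\\
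&\ge T_\beta T_{\eta_1}\cdots T_{\eta_l}T_\beta MF=T_\beta T_{\eta_1}\cdots T_{\eta_l}T_\alpha F.
\end{align*}
For the same reason, the inequality survives when the remaining levels are added on both sides.

For general $F\in\C$ and $n\ge4$, let $F_n$ be the polynomial with kernel $\Phi(x_1,\dots,x_n)=F(n^{-1}\sum_i\delta_{x_i})$. Along (\ref{seg}) its fourth derivative is
\[
n(n-1)(n-2)(n-3)\int\Phi\;d\big[(\delta_x-\delta_y)^{\otimes4}\otimes\mu_z^{\otimes(n-4)}\big].
\]
The integral is an average of fourth differences of functions of the form (\ref{seg}), so $F_n\in\C$. The empirical measures of a discrete $\mu$ converge to it in total variation almost surely, and hence $F_n(\mu)\to F(\mu)$. Since the HDP is discrete, bounded convergence gives (\ref{ineq}).

\medskip
(ii) If $F$ has degree at most three, then both $F$ and $-F$ are in $\C$. Comparing with the increasing arrangement, we see from (i) that the expectation of $F$ is the same for all arrangements.

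Fix two arrangements and a diffuse base. Consider the probability that the ties in a sample from the HDP form a given partition with block sizes $n_1,\dots,n_k$. Let $D(n_1,\dots,n_k)$ be its value for the first arrangement minus its value for the second. We have just seen that $D$ vanishes for samples of size three. Also $D(1,1,1,1)=0$, because the probability of no tie is a product over the levels. Consistency gives
\[
D(4)+D(3,1)=0,\quad D(3,1)+D(2,2)+D(2,1,1)=0,\quad 3D(2,1,1)=0.
\]
Thus $D(2,2)=D(4)$.

Now let $\nu_0$ be arbitrary and $F(\mu)=\langle\mu,f\rangle^4$. By (\ref{eppf}), the difference of the two expectations of $F$ is $\sum_\pi D(\pi)F_\pi(\nu_0)$. As lower moments agree, we may centre $f$, and then partitions with a singleton contribute nothing. The difference is $D(4)\{\langle\nu_0,f^4\rangle+3\langle\nu_0,f^2\rangle^2\}$, that is,
\begin{equation}\label{four}
D(4)\,Q(\nu_0),\qquad Q(\nu)=\frac12\iint(f(x)-f(y))^4\nu(dx)\nu(dy).
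\end{equation}

For two levels $(\alpha,\beta)$, formula (\ref{eppf}) shows that the one-block partition of $[4]$ has probability
\[
\frac1{(\beta+1)_3}\Big[6+\frac{11\beta}{\alpha+1}+\frac{12\beta^2}{(\alpha+1)_2}+\frac{6\beta^3}{(\alpha+1)_3}\Big],
\]
in agreement with \cite[Lemma 3.2]{FP24}. Subtracting the value for $(\beta,\alpha)$ gives
\begin{equation}\label{kappa}
[T_\alpha,T_\beta]F=\kappa(\alpha,\beta)\,Q,\qquad\kappa(\alpha,\beta)=\frac{\alpha\beta(\beta-\alpha)}{(\alpha+1)_3(\beta+1)_3}.
\end{equation}
The function $T_\theta F$ is a positive multiple of $F$ plus a polynomial of degree at most three, and the commutator annihilates the latter. Moreover $T_\theta Q=\frac\theta{\theta+1}Q$. Consequently, if $Q(\nu_0)>0$, moving a larger parameter above an adjacent smaller one strictly lowers the expectation of $F$, for any number of levels.

Suppose that $e_i(\sigma)>e_i(\tau)$, and take
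\begin{equation}\label{test}
\theta_1=\dots=\theta_{i-1}=1,\qquad\theta_i=2,\qquad\theta_{i+1}=\dots=\theta_L=\ell .
\end{equation}
As $\ell\to\infty$ the levels with parameter $\ell$ drop out, since $T_\ell\to I$. There remain $i$ levels, of which $e_i(\sigma)$, respectively $e_i(\tau)$, lie below the parameter $2$. That parameter is higher for $\sigma$, so the limiting expectation is strictly smaller for $\sigma$. Hence $D(4)<0$ for the pair $(\bt^\sigma,\bt^\tau)$ when $\ell$ is large, and (\ref{four}) completes the proof.
\done

\begin{remark}\rm
The theorem also gives the size of the effect. Let $\varphi$ be of class $C^4$ on $[\inf f,\sup f]$, and let $m_-$ and $m_+$ be the extreme values of $\varphi^{(4)}$ there. Apply (\ref{ineq}) to $\varphi(x)-m_-x^4/24$ and $m_+x^4/24-\varphi(x)$. By (\ref{kappa}) there is $\zeta$ in that interval with
\[
\E\varphi(\langle\Xi_{\alpha,\beta,\nu_0},f\rangle)-\E\varphi(\langle\Xi_{\beta,\alpha,\nu_0},f\rangle)=\frac{\kappa(\alpha,\beta)}{24}\,Q(\nu_0)\,\varphi^{(4)}(\zeta).
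\]
\end{remark}

\begin{remark}\rm
Among all arrangements, the increasing one maximizes $\E F$ for every $F\in\C$ and the decreasing one minimizes it. For $L=3$ we have $132\preceq231$, although no chain of adjacent exchanges of the form (\ref{move}) joins them. On the other hand $213$ and $312$ are not comparable. Thus exchanging two levels can have either sign when a smaller parameter lies between them.
\end{remark}

\subsection{Number of Clusters}

For real random variables, $X\le_{st}Y$ means that $P\{X>x\}\le P\{Y>x\}$ for all $x$.

\begin{theorem}\label{clusters}
If $\sigma\preceq\tau$, then
\[
K_{\bt^\sigma}\le_{st}K_{\bt^\tau}
\]
for every $\bt\in\Theta$ and every design. Otherwise this fails for some $\bt\in\Theta$ and a single group of four observations.
\end{theorem}

\proof The second assertion is the inequality $D(4)<0$ obtained above.

For the first, let $N_{s,t}(n,\cdot)$ be the law of the number of blocks of a $p_{t/s,t}$ partition of $[n]$, and put $S_\theta=N_{\infty,\theta}$. In a product of these Markov kernels the left factor is applied to the count first. The coagulation identity reads $N_{r,t}=N_{s,t}N_{r,s}$.

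By the sampling formula, $n$ draws from a Dirichlet process amount to one independent draw from its base for each block of an Ewens partition. So $K_{\bt}$ can be generated from the leaves upwards, as in the Chinese restaurant franchise \cite{TJBB06}. The input of a leaf is its sample size, and the input of any other vertex is the sum of the outputs of its children. A vertex at level $k$ applies $S_{\theta_k}$ to its input, using independent randomness. The output of the root has the law of $K_{\bt}$.

Consider an exchange (\ref{move}) and put $N=N_{\beta,\alpha}$. We need three facts.

\step{1} {\it Each $N_{s,t}(n,\cdot)$ is stochastically increasing in $n$.} This follows from the consistency of $p_{d,t}$.

\step{2} {\it If $\eta\ge\beta$, then $S_\eta N(n,\cdot)\le_{st}NS_\eta(n,\cdot)$.} Let $\psi$ be nonincreasing, and let $F$ be the polynomial with kernel $\psi(\#\{x_1,\dots,x_n\})$. We check that $F\in\C$.

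In (\ref{seg}) we may assume that $x\ne y$ and, after enlarging $w$, that $\mu$ charges neither point. Condition on the indices and values of the observations outside $\{x,y\}$. Their joint law does not depend on $z$. Suppose that they take $j$ distinct values and that $m$ observations remain. For $m=0$ the conditional expectation of the kernel is constant. For $m\ge1$ it is
\[
\psi(j+2)+\big(\psi(j+1)-\psi(j+2)\big)\big[(z/w)^m+(1-z/w)^m\big],
\]
which is $4$-convex. Hence $F\in\C$. At a diffuse $\nu$, Theorem \ref{comm} gives
\[
S_\eta N\psi(n)=M_{\beta,\alpha}T_\eta F(\nu)\ge T_\eta M_{\beta,\alpha}F(\nu)=NS_\eta\psi(n).
\]

\step{3} {\it We have $N(n_1+n_2,\cdot)\le_{st}N(n_1,\cdot)*N(n_2,\cdot)$.} By Step 1 of the proof of Theorem \ref{comm}, $N_{s,t}$ is the transition kernel from time $t$ to time $s$ of a decreasing Markov chain. At time $\theta$ this chain drops from $n$ by at least $k\ge1$ at rate
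\[
\lambda_\theta(n,k)=\frac1\theta\int_0^1P\{\mathrm{Bin}(n,u)\ge k+1\}(1-u)^\theta\frac{du}{u^2}.
\]
The rate is zero for $0\le n\le k$. For $n\ge k$,
\begin{align*}
\lambda_\theta(n+1,k)-\lambda_\theta(n,k)&=\frac1\theta\binom nk\int_0^1u^{k-1}(1-u)^{n-k+\theta}du\\
&=\frac1{\theta k}\prod_{i=0}^{k-1}\frac{n-i}{n-i+\theta},
\end{align*}
which increases with $n$. Thus $\lambda_\theta(\cdot,k)$ is convex and vanishes at zero, so it is superadditive.

Let $Y_1$ and $Y_2$ be independent copies of the chain started from $n_1$ and $n_2$ at time $\alpha$, and let $Y=Y_1+Y_2$. For nonincreasing $\psi$, the function $\psi_\theta=N_{\beta,\theta}\psi$ is nonincreasing by Step 1. With all chains evaluated at time $\theta$, the Kolmogorov equations give
\begin{align*}
\frac d{d\theta}\E\psi_\theta(Y)=\E\sum_{k=1}^{Y-1}&\big[\lambda_\theta(Y_1,k)+\lambda_\theta(Y_2,k)-\lambda_\theta(Y,k)\big]\\
&\times\big[\psi_\theta(Y-k)-\psi_\theta(Y-k+1)\big]\le0 .
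\end{align*}
Comparing $\theta=\alpha$ with $\theta=\beta$ proves the claim. By induction it holds for any number of summands.

\medskip
Now let $\alpha$ and $\beta$ occupy levels $p<q$ before the exchange. Since $S_\alpha=NS_\beta$, each vertex at level $p$ applies $N$ to its input and then applies $S_\beta$. Remove this $N$, and apply instead independent copies of $N$ to the outputs of the children. By Step 3 the output of the vertex increases stochastically. Next, at each child, move $N$ from the output to the input. The parameter there is at least $\beta$, so by Step 2 this gives a further increase.

Repeat these two operations until $N$ acts on the inputs at level $q$. Disjoint subtrees are independent, so by Step 1 each operation stochastically increases the output of the root. At the end, level $p$ applies $S_\beta$ and level $q$ applies $NS_\beta=S_\alpha$. This is the exchanged arrangement.
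\done

\begin{remark}\rm
For one group of size $m$, $P\{K_{\bt}=1\}$ is the mean of the $m$th order homozygosity studied in \cite{FP24}. These means are therefore nonincreasing along the middle order, for every $m$ and any number of levels.
\end{remark}

\subsection{Large Deviations}

Assume that $\nu_0$ has support $E$. For $\ba\in(0,\infty)^L$ define
\[
J_{\ba}(\mu)=\inf\Big\{\sum_{k=1}^La_kH(\nu_{k-1}|\nu_k):\ \nu_1,\dots,\nu_{L-1}\in M_1(E),\ \nu_L=\mu\Big\}.
\]
For $L=2$ this is the rate function of \cite[Theorem 3.3]{Feng22}, and the general form is anticipated in Remark 3.3 there. Since $M_1(E)$ is compact, the infimum is attained, and $J_{\ba}$ is convex and lower semicontinuous.

\begin{theorem}\label{rate}
{\rm(i)} If $\sigma\preceq\tau$, then $J_{\bt^\sigma}\le J_{\bt^\tau}$ on $M_1(E)$ for all $\bt\in\Theta$.

{\rm(ii)} If $a<b$ and $0<J_{a,b}(\mu)<\infty$, then
\[
J_{a,b}(\mu)<J_{b,a}(\mu)\le\frac ba\,J_{a,b}(\mu).
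\]

{\rm(iii)} If $\sigma\not\preceq\tau$ and $0<H(\nu_0|\mu)<\infty$, then $J_{\bt^\sigma}(\mu)>J_{\bt^\tau}(\mu)$ for some $\bt\in\Theta$.
\end{theorem}

\proof (i) We first verify, using finite partitions as in \cite{Feng22}, that for $f\in C(E)$
\begin{equation}\label{lap}
\lim_{\gamma\to\infty}\frac1\gamma\log\E\,e^{\gamma\langle\Xi_{\gamma\ba,\nu_0},f\rangle}=\sup_\mu\{\langle\mu,f\rangle-J_{\ba}(\mu)\}=:\Lambda_{\ba}(f).
\end{equation}
By uniform approximation it suffices to treat $f$ that is constant on each of finitely many nondegenerate intervals partitioning $E$. Let $q_0$ be the vector of their $\nu_0$-masses, which are positive. Passing to the masses of the intervals does not increase relative entropy. It preserves relative entropy for measures whose densities with respect to $\nu_0$ are constant on the intervals. Hence
\[
\Lambda_{\ba}(f)=\sup\Big\{\langle q_L,f\rangle-\sum_{k=1}^La_kH(q_{k-1}|q_k)\Big\},
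\]
the supremum being over probability vectors $q_1,\dots,q_L$. Only strictly positive vectors give finite values.

The masses given to the intervals by $\Xi^1,\dots,\Xi^L$ have joint density
\[
\prod_{k=1}^L\Gamma(\gamma a_k)\prod_i\frac{q_{k,i}^{\gamma a_kq_{k-1,i}-1}}{\Gamma(\gamma a_kq_{k-1,i})}=\exp\Big\{-\gamma\sum_{k=1}^La_kH(q_{k-1}|q_k)+O(\log\gamma)\Big\}.
\]
By Stirling's formula the error is uniform when all coordinates are bounded away from zero.

To control the boundary, let $X\sim\mathrm{Beta}(\theta p,\theta(1-p))$. Euler's integral gives $\E(1+X/\ep)^{-\theta}=(1+1/\ep)^{-\theta p}$, and so $P\{X\le\ep\}\le(2\ep^p)^\theta$. Given $C$, we can therefore choose $\ep_1,\dots,\ep_L>0$ in turn so that, outside an event of probability $O(e^{-C\gamma})$, all masses at each level $k$ are at least $\ep_k$. Laplace's method now gives (\ref{lap}).

The function $e^{\gamma\langle\mu,f\rangle}$ belongs to $\C$. Theorem \ref{main} and (\ref{lap}) show that $\Lambda_{\bt^\sigma}\ge\Lambda_{\bt^\tau}$. By convex duality \cite[Lemma 4.5.8]{DZ98},
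\[
J_{\ba}(\mu)=\sup_{f\in C(E)}\{\langle\mu,f\rangle-\Lambda_{\ba}(f)\},
\]
and (i) follows.

\medskip
(ii) The upper bound follows by comparing coefficients. We prove the strict inequality with $\nu_0$ replaced by any $\nu\ne\mu$, writing
\[
J_{a,b}=\inf_\xi\{aH(\nu|\xi)+bH(\xi|\mu)\}<\infty .
\]
For $h$ bounded away from $0$ and $\infty$, (\ref{dv}) gives
\begin{align*}
H(\nu|\xi)&\ge\langle\nu,\log h\rangle+1-\langle\xi,h\rangle,\\
bH(\xi|\mu)&\ge a\langle\xi,h\rangle-b\log\langle\mu,e^{ah/b}\rangle .
\end{align*}
Hence, for all positive $a$ and $b$,
\begin{equation}\label{dual}
J_{a,b}\ge a\langle\nu,\log h\rangle+a-b\log\langle\mu,e^{ah/b}\rangle .
\end{equation}
By truncation this extends to every $h\ge0$ with $(\log h)^-\in L^1(\nu)$ and $e^{ah/b}\in L^1(\mu)$.

By homogeneity take $(a,b)=(c,1)$, for the moment with any $c>0$. Finiteness implies $\nu\ll\mu$. Let $\rho=d\nu/d\mu$, and for $z>0$ define the function $r\ge0$ by
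\[
re^{cr}=z\rho .
\]
An equation of this type also describes the Jeffreys centroid \cite{Nie13}. The ratio $e^{cr}/z$ is continuous in $z$, lies between $1/z$ and $e^c/z+\rho$, and tends to zero as $z\to\infty$. By dominated convergence we can choose $z$ with $\langle\mu,e^{cr}\rangle=z$.

Put $d\xi_*=z^{-1}e^{cr}d\mu$. Then $d\nu=r\,d\xi_*$, so that $(\log r)^-\in L^1(\nu)$ and
\[
H(\nu|\xi_*)=\langle\nu,\log r\rangle,\qquad H(\xi_*|\mu)=c-\log z .
\]
Together with (\ref{dual}) for $h=r$, this shows that
\begin{equation}\label{value}
J_{c,1}=c\langle\nu,\log r\rangle+c-\log z
\end{equation}
and that $\xi_*$ is a minimizer. It is the only one, by strict convexity. Since $\nu\ne\mu$, the function $r$ is not $\mu$-almost surely constant. In particular $\xi_*$ differs from both $\nu$ and $\mu$.

Now let $c<1$. As a function of $e^{cx}$, $x\ge0$, the quantity $e^{x^c/c}$ is strictly concave. Indeed its slope is $c^{-1}x^{c-1}e^{x^c/c-cx}$, whose logarithmic derivative in $x$ is $(x^c-cx-1+c)/x$, and this is negative for $x\ne1$. With $\bar r=c^{-1}\log z$, Jensen's inequality gives
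\[
c\log\langle\mu,e^{r^c/c}\rangle<\bar r^{\,c}\le1-c+c\bar r=1-c+\log z .
\]
Applying (\ref{dual}) with $(a,b)=(1,c)$ and $h=r^c$, and then (\ref{value}), we obtain
\[
J_{1,c}\ge c\langle\nu,\log r\rangle+1-c\log\langle\mu,e^{r^c/c}\rangle>J_{c,1}.
\]

\medskip
(iii) Let $\nu_0,\dots,\nu_L=\mu$ attain $J_{\ba}(\mu)$, which is finite. Each intermediate $\nu_k$ solves the two level problem between its neighbours. If two consecutive terms were equal then, as $\mu\ne\nu_0$, some $\nu_k$ would equal exactly one of its neighbours. This contradicts the description of $\xi_*$.

It follows that $\nu_{k-1}\ne\nu_{k+1}$ for all $k$, since otherwise $\nu_k$ would equal both. By the proof of (ii), if $a_k>a_{k+1}$ then exchanging these two parameters strictly lowers $J_{\ba}(\mu)$.

Choose $i$ with $e_i(\sigma)>e_i(\tau)$, and take $\bt$ as in (\ref{test}). As $\ell\to\infty$, $J_{\bt^\sigma}(\mu)$ converges to the rate obtained by deleting the levels with parameter $\ell$. For the upper bound, take $\nu_k=\nu_{k-1}$ at those levels. For the lower bound, note that minimizers have $H(\nu_{k-1}|\nu_k)=O(1/\ell)$ there, pass to a convergent subsequence, and use lower semicontinuity. The same holds for $\tau$. In the limit the parameter $2$ stands higher for $\sigma$ than for $\tau$, so the rate for $\sigma$ is strictly larger. A large $\ell$ gives (iii).
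\done

\begin{remark}\rm
The constant $b/a$ in (ii) cannot be improved. Let $\nu_0(A)=p\in(0,1)$ and $\mu_\ep=\ep\nu_0(\cdot|A)+(1-\ep)\nu_0(\cdot|A^c)$. As $\ep\to0$,
\[
J_{a,b}(\mu_\ep)=\inf_{0<x<1}\Big\{ap\log\frac1x+bx\log\frac1\ep\Big\}+O(1)=ap\log\log\frac1\ep+O(1).
\]
Hence $J_{b,a}(\mu_\ep)/J_{a,b}(\mu_\ep)\to b/a$. An exchange that is invisible in the first three moments can thus multiply the cost of a deviation by nearly the ratio of the parameters. The same ratio appears in the asymptotic number of clusters $\alpha\log\log n$.
\end{remark}

\end{document}
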